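\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\bf{Remark}}
\newenvironment{pf}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks
\begin{document}

\title{A Short Convergence Proof for Distributed Stochastic Optimization under Heavy-Tailed Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sun, Zhang, Chen and Yu: the distributed projected gradient method with clipping converges to an optimal solution with probability 1 when the gradient noise has only a bounded moment of order $\delta\in(1,2]$. The original proof first establishes consensus by estimating the whole history of the network. The present proof has no such stage. The optimality gap and the diameter of the agents' states are added to form one residual, and a one-step inequality places this residual in a nonnegative supermartingale. Consensus and optimality then follow together. The only theorem quoted is the convergence of nonnegative supermartingales. The convex and strongly convex cases are proved at once, under exactly the original hypotheses. The same inequality also gives weaker step-size conditions and a convergence rate in a few lines.
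\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of functions, each of which is known to one agent only. In the basic scheme, an agent averages its state with those of its neighbors and takes a local gradient step \cite{NO}. Stochastic and constrained versions of this scheme converge with probability 1 under second-moment assumptions \cite{RNV,SN}.

Gradient noise in machine learning can be so heavy-tailed that its variance is infinite, and gradient clipping is a standard remedy \cite{Zhang,Sadiev,PPS}. Sun, Zhang, Chen and Yu \cite{Sun} combined clipping with the projected scheme of \cite{RNV}. Their main theorem \cite[Theorem 1]{Sun} says that every agent converges to a minimizer with probability 1, even on an unbounded constraint set. Later work on clipping over networks treats high-probability bounds \cite{YLW}, weakly convex objectives \cite{Hu}, and optimal rates for smooth nonconvex problems \cite{ACS}.

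The proof in \cite{Sun}, which is the only proof of that theorem we know, has two stages. The first expands each state in terms of all past steps, bounds the powers of the weight matrix, and applies lemmas on convolutions of sequences from \cite{RNV}. This shows that the disagreement tends to zero and is summable against the step-sizes. The second stage combines these facts with a clipping lemma from \cite{Sadiev} and the Robbins--Siegmund theorem \cite{RS}. Separate consensus estimates of this kind are customary; see also \cite[Lemmas 6 and 7]{LN} and \cite[Lemma 2]{YLW}.

We show that the first stage can be removed. Our contributions are the following.

1) We prove \cite[Theorem 1]{Sun} in full from a single inequality between two consecutive iterations. No matrix powers, mixing rates or convolution sums appear, and no lemma from the optimization literature is assumed.

2) We count the disagreement as part of the quantity being decreased, together with the optimality gap. It is then enough to find one subsequence along which their sum vanishes. Consensus is never proved on its own: it is a consequence of the final convergence statement.

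3) The same inequality removes the bounded-domain hypothesis from \cite[Theorem 2]{Sun}. It also gives the order of convergence in \cite[Theorem 3]{Sun} for a wider range of parameters.

The individual devices have precedents. That averaging lowers a sum of squares by a multiple of the squared diameter is shown by Nedi\'c and Liu \cite[Lemmas 2 and 3]{NL}. The closest earlier approach is that of Srivastava and Nedi\'c \cite{SN}, who retain the decrease due to averaging in a supermartingale analysis with finite-variance noise. Wu, Yin and Dai \cite[Proposition 4]{WYD} use this decrease to absorb disagreement terms in a mean-square bound for strongly convex problems. The two clipping estimates are those of Zhang et al.\ \cite[Lemma 9]{Zhang}. Rescaling by an infinite product is the device of Robbins and Siegmund \cite{RS}, and the use of a countable dense set of solutions is standard for stochastic quasi-Fej\'er sequences \cite{CP}. What we add is the combined residual and the resulting proof. Each device is proved where it is used.

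\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{P}_\Omega$ for the Euclidean projection onto $\Omega$, $\lfloor t\rfloor$ for the integer part of $t$, and $t^+=\max\{t,0\}$. Unless limits are shown, sums over $i,j$ run from $1$ to $N$ and sums over $k$ run from $0$ to $\infty$. Relations between random variables hold with probability 1.

\section{Problem Formulation}

A network of $N>1$ agents is to solve
\begin{equation}
\min_{\theta\in\Omega} f(\theta)=\sum_{i} f_i(\theta), \label{problem}
\end{equation}
where $\Omega\subset\mathbb{R}^n$ and only agent $i$ has access to $f_i$. Communication is described by a nonnegative matrix $A=(a_{ij})$. Agent $i$ receives the states of the agents in $\mathcal{N}_i=\{j:a_{ij}>0\}$, a set that contains $i$ itself. The directed graph $\mathcal{G}_N$ has an edge from $j$ to $i$ whenever $j\in\mathcal{N}_i$. All six assumptions of this paper are those of \cite{Sun}.

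\begin{assumption}\label{a1}
Every row and every column of $A$ sums to $1$, the positive entries of $A$ are at least $\eta\in(0,1)$, and $\mathcal{G}_N$ is strongly connected.
\end{assumption}

\begin{assumption}\label{a2}
On $\Omega$, every $f_i$ is convex and has a continuous gradient.
\end{assumption}

\begin{assumption}\label{a3}
$\Omega$ is a nonempty closed convex set on which $\|\nabla f_i\|\le C_0$ for every $i$, where $C_0>0$.
\end{assumption}

\begin{assumption}\label{a4}
The set $\Omega^*$ of minimizers of \eqref{problem} is nonempty.
\end{assumption}

\begin{remark}
Let $f^*$ denote the optimal value. Throughout, $\mu\ge0$ is a constant such that, for all $i$ and all $v,z\in\Omega$,
\begin{equation}
\nabla f_i(v)^\top(v-z)\ge f_i(v)-f_i(z)+\frac{\mu}{2}\|v-z\|^2. \label{convex}
\end{equation}
Thus $\mu=0$ is the convex case and $\mu>0$ is the $\mu$-strongly convex case.
\end{remark}

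\section{Main Results}

We recall the algorithm, state the convergence theorem and a relaxed version of it, and then turn to the rate.

\subsection{Algorithm Description}

Fix initial states $x_{i,0}\in\Omega$ and positive sequences $\alpha_k$ and $\tau_k$. The algorithm of \cite{Sun} is
\begin{equation}
\begin{aligned}
v_{i,k}&=\textstyle\sum_j a_{ij}x_{j,k},\\
g_{i,k}&=\nabla f_i(v_{i,k})+\xi_{i,k},\\
\hat g_{i,k}&=\min\{1,\tau_k/\|g_{i,k}\|\}\,g_{i,k},\\
x_{i,k+1}&=\mathbb{P}_\Omega[v_{i,k}-\alpha_k\hat g_{i,k}],
\end{aligned}\label{alg}
\end{equation}
where $\xi_{i,k}$ is the noise and $\hat g_{i,k}=0$ if $g_{i,k}=0$. Denote by $\F_k$ the $\sigma$-algebra generated by all $\xi_{i,m}$ with $m<k$.

\begin{assumption}\label{a5}
For some $\delta\in(1,2]$ and $\nu>0$, we have $\E[\|\xi_{i,k}\|^\delta|\F_k]\le\nu^\delta$ for all $i,k$.
\end{assumption}

\begin{assumption}\label{a6}
The noise is conditionally centered: $\E[\xi_{i,k}|\F_k]=0$ for all $i,k$.
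\end{assumption}

The points $x_{i,k}$ and $v_{i,k}$ lie in $\Omega$ and are $\F_k$-measurable. Since $\|\hat g_{i,k}\|\le\tau_k$, they are bounded random variables for each fixed $k$, so all expectations below exist.

\subsection{Convergence Analysis}

Let $y_k=\frac1N\sum_i x_{i,k}$ and $\Delta_k=\max_{i,j}\|x_{i,k}-x_{j,k}\|$. The analysis is built on the residual
\begin{equation}
R_k=f(y_k)-f^*+\Delta_k\ge0, \label{res}
\end{equation}
which is zero exactly when all agents hold the same minimizer. The following is the main theorem of \cite{Sun}.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a6} hold. Let $\alpha_k$ be decreasing and $\tau_k$ increasing, with $\tau_k\ge2C_0$ for all large $k$, and let
\begin{align}
&\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty, \label{c1}\\
&\alpha_k\tau_k\to0,\qquad \sum_k\alpha_k^2\tau_k^2<\infty. \label{c2}
\end{align}
Assume also that, for some $\omega>0$ and $\varpi\in\mathbb{R}$,
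\begin{equation}
\sum_k(\omega\alpha_k^\varpi-\mu\alpha_k)<+\infty,\quad
\sum_k\alpha_k^{2-\varpi}\tau_k^{2-2\delta}<\infty, \label{c3}
\end{equation}
where the first sum may equal $-\infty$. Then, with probability 1, the states $x_{1,k},\dots,x_{N,k}$ generated by \eqref{alg} converge to a common point of $\Omega^*$.
\end{theorem}
\begin{pf}
See Appendix \ref{app1}.
\end{pf}

\begin{remark}
The idea is as follows. Disagreement costs at most a multiple of $\alpha_k\Delta_k$ in one iteration, while the averaging in that same iteration gains a multiple of $\Delta_k^2$. The net cost is therefore $O(\alpha_k^2)$ \emph{whatever the value of $\Delta_k$}, and no bound on $\Delta_k$ is needed. Including $\Delta_k$ in \eqref{res} only changes the constant.
\end{remark}

The proof uses less than Theorem \ref{t1} assumes, as the next statement records.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a6} hold. Let $\alpha_k$ and $\tau_k$ be any positive sequences satisfying \eqref{c1} and $\sum_k\alpha_k^2\tau_k^{2-\delta}<\infty$. The conclusion of Theorem \ref{t1} holds if either

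(a) $\sum_k\alpha_k\tau_k^{1-\delta}<\infty$, or

(b) $\mu>0$ and $\sum_k\alpha_k\tau_k^{2-2\delta}<\infty$.
\end{theorem}
\begin{pf}
See Appendix \ref{app2}.
\end{pf}

Case (a) contains \cite[Theorem 2]{Sun} and does not require $\Omega$ to be bounded.

\subsection{Convergence Rate}

As in \cite{Sun}, progress is measured by $f_t=\min_{\lfloor t/2\rfloor\le k\le t}\E[f(y_k)]$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a6} hold. Take $\alpha_k=c(1+k)^{-a}$ and $\tau_k=d(1+k)^b$, where $c,d>0$, $\frac12<a<1$ and $(2-\delta)b<2a-1$. If (a) $b>\frac{1-a}{\delta-1}$, or (b) $\mu>0$ and $b>\frac{1-a}{2\delta-2}$, then
\[
f_t-f^*=o\big(t^{-(1-a)}\big).
\]
\end{theorem}
\begin{pf}
See Appendix \ref{app3}.
\end{pf}

\begin{remark}
In \cite[Theorem 3]{Sun}, the order $O(t^{-(1-a)})$ is obtained under the stronger restriction $b<a-\frac12$, with explicit constants that we do not reproduce. In the convex case this restriction keeps the exponent $1-a$ below $\frac{\delta-1}{2\delta}$. Theorem \ref{t3} allows $b=a$ for every $a\in(\frac1\delta,1)$, so the exponent can approach $\frac{\delta-1}{\delta}$, which is that of the centralized clipped method \cite{PPS}. For $b=a$ the product $\alpha_k\tau_k$ is constant, and the consensus bound of \cite{Sun} does not tend to zero.
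\end{remark}

\section{Conclusions}

The almost sure convergence of the distributed clipped gradient method follows from one inequality between consecutive iterations, in which the network contributes only a term of order $\alpha_k^2$. The argument uses the connectivity of the graph at every step, as assumed in \cite{Sun}. Graphs that are connected only over time windows are not covered. The algorithm is unchanged, and simulations of it can be found in \cite{Sun}.

\appendix

\subsection{Proof of Theorem \ref{t1}}\label{app1}

We quote one result, Doob's convergence theorem \cite[Chapter 11]{Williams}: if $M_k\ge0$ is integrable and $\F_k$-measurable, and $\E[M_{k+1}|\F_k]\le M_k$ for all $k$, then $M_k$ has a finite limit with probability 1.

Fix $z\in\Omega^*$ and put
\[
V_k=\sum_i\|x_{i,k}-z\|^2,\qquad W_k=\sum_i\|v_{i,k}-z\|^2 .
\]

\emph{Step 1: Averaging.}
Since $v_{i,k}$ is the mean of the points $x_{j,k}$ with weights $a_{ij}$,
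\[
\sum_j a_{ij}\|x_{j,k}-z\|^2=\|v_{i,k}-z\|^2+\sum_j a_{ij}\|x_{j,k}-v_{i,k}\|^2 .
\]
The columns of $A$ sum to $1$, so summing over $i$ gives
\[
V_k-W_k=\sum_{i,j}a_{ij}\|x_{j,k}-v_{i,k}\|^2\ge0 .
\]
Hence, for $j\in\mathcal{N}_i$, both $x_{j,k}$ and $x_{i,k}$ lie within distance $\sqrt{(V_k-W_k)/\eta}$ of $v_{i,k}$. Any two agents are joined by a path of fewer than $N$ edges, so $\Delta_k\le2N\sqrt{(V_k-W_k)/\eta}$. In other words,
\[
W_k\le V_k-\kappa\Delta_k^2,\qquad \kappa=\eta/(4N^2).
\]
The points $y_k$ and $v_{i,k}$ lie in the convex hull of the states, which has diameter $\Delta_k$. Thus
\[
f_i(y_k)-f_i(v_{i,k})\le\nabla f_i(y_k)^\top(y_k-v_{i,k})\le C_0\Delta_k .
\]
The last two displays and \eqref{res} yield
\begin{align}
&W_k-2\alpha_k\sum_i\big(f_i(v_{i,k})-f_i(z)\big)\notag\\
&\quad\le V_k-2\alpha_kR_k+2(NC_0+1)\alpha_k\Delta_k-\kappa\Delta_k^2\notag\\
&\quad\le V_k-2\alpha_kR_k+K\alpha_k^2, \label{net}
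\end{align}
where $K=(NC_0+1)^2/\kappa$ comes from maximizing the quadratic in $\Delta_k$.

\emph{Step 2: The clipped gradient step.}
By Minkowski's inequality, $\E[\|g_{i,k}\|^\delta|\F_k]\le G:=(C_0+\nu)^\delta$. Checking the cases $\|g_{i,k}\|\le\tau_k$ and $\|g_{i,k}\|>\tau_k$ shows that
\[
\|\hat g_{i,k}-g_{i,k}\|\le\tau_k^{1-\delta}\|g_{i,k}\|^\delta,\quad
\|\hat g_{i,k}\|^2\le\tau_k^{2-\delta}\|g_{i,k}\|^\delta .
\]
By Assumption \ref{a6}, it follows that $\E[\hat g_{i,k}|\F_k]$ is within $G\tau_k^{1-\delta}$ of $\nabla f_i(v_{i,k})$. Also $\E[\|\hat g_{i,k}\|^2|\F_k]\le G\tau_k^{2-\delta}$.

Write $r=\|v_{i,k}-z\|$. As the projection is nonexpansive,
\[
\|x_{i,k+1}-z\|^2\le r^2-2\alpha_k\hat g_{i,k}^\top(v_{i,k}-z)+\alpha_k^2\|\hat g_{i,k}\|^2 .
\]
Taking conditional expectations and using \eqref{convex}, we get
\begin{align*}
\E[\|x_{i,k+1}-z\|^2|\F_k]
\le{}& r^2-2\alpha_k\big(f_i(v_{i,k})-f_i(z)\big)\\
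&-\mu\alpha_kr^2+2G\alpha_k\tau_k^{1-\delta}r\\
&+G\alpha_k^2\tau_k^{2-\delta}.
\end{align*}
For any number $s_k>0$,
\[
2G\alpha_k\tau_k^{1-\delta}r\le s_kr^2+G^2\alpha_k^2\tau_k^{2-2\delta}/s_k .
\]
Insert this, sum over $i$, and apply \eqref{net} and $W_k\le V_k$. The result is
\begin{equation}
\E[1+V_{k+1}|\F_k]\le(1+\gamma_k)(1+V_k)-2\alpha_kR_k, \label{key}
\end{equation}
with the deterministic coefficient
\begin{align}
\gamma_k={}&(s_k-\mu\alpha_k)^++K\alpha_k^2\notag\\
&+NG\alpha_k^2\tau_k^{2-\delta}+NG^2\alpha_k^2\tau_k^{2-2\delta}/s_k. \label{gamma}
\end{align}

\emph{Step 3: Summability.}
Take $s_k=\omega\alpha_k^\varpi$. The last three terms of \eqref{gamma} are summable by \eqref{c1}--\eqref{c3} and $\tau_k^{2-\delta}\le\tau_0^{-\delta}\tau_k^2$. For the first term, $s_k-\mu\alpha_k$ has the sign of the monotone sequence $\omega\alpha_k^{\varpi-1}-\mu$. So either $(s_k-\mu\alpha_k)^+=0$ for all large $k$, or $(s_k-\mu\alpha_k)^+=s_k-\mu\alpha_k$ for all large $k$, in which case \eqref{c3} applies. Hence $\sum_k\gamma_k<\infty$.

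\emph{Step 4: Passing to the limit.}
The numbers $P_k=\prod_{\ell\ge k}(1+\gamma_\ell)$ are finite and decrease to $1$. Multiplying \eqref{key} by $P_{k+1}\ge1$ shows that
\begin{equation}
M_k=P_k(1+V_k)+2\sum_{\ell<k}\alpha_\ell R_\ell \label{mart}
\end{equation}
satisfies $\E[M_{k+1}|\F_k]\le M_k$. By Doob's theorem, $M_k$ converges with probability 1. The sum in \eqref{mart} is then nondecreasing and bounded. Thus, with probability 1,
\begin{equation}
\sum_k\alpha_kR_k<\infty\quad\text{and}\quad V_k\text{ has a finite limit}. \label{limit}
\end{equation}

Let $S$ be a countable dense subset of $\Omega^*$. With probability 1, \eqref{limit} holds for all $z\in S$ simultaneously. Fix such an outcome. The states are bounded, and $\liminf_kR_k=0$ because $\sum_k\alpha_k=\infty$. So along some subsequence $R_k\to0$ and $y_k$ tends to a point $\theta\in\Omega$. By \eqref{res} and the continuity of $f$, we have $\theta\in\Omega^*$, and every $x_{i,k}$ tends to $\theta$ along this subsequence. For each $z\in S$, the limit of $V_k$ must therefore be $N\|\theta-z\|^2$. Since $\|x_{i,k}-\theta\|\le\sqrt{V_k}+\|\theta-z\|$,
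\[
\limsup_{k\to\infty}\|x_{i,k}-\theta\|\le(\sqrt N+1)\|\theta-z\| .
\]
Letting $z\to\theta$ within $S$ gives $x_{i,k}\to\theta$ for every $i$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}\label{app2}

Steps 1 and 2 hold for all positive sequences, and Step 4 needs only $\sum_k\alpha_k=\infty$ and $\sum_k\gamma_k<\infty$. To make \eqref{gamma} summable, take $s_k=\alpha_k\tau_k^{1-\delta}$ in case (a) and $s_k=\mu\alpha_k$ in case (b). \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}\label{app3}

The stated exponents satisfy the corresponding case of Theorem \ref{t2}, so \eqref{mart} is a nonnegative supermartingale. From $\E[M_k]\le M_0$ we get $2\sum_k\alpha_k\E[R_k]\le M_0<\infty$. For $\lfloor t/2\rfloor\le k\le t$ we have $\E[R_k]\ge f_t-f^*\ge0$ and $\alpha_k\ge c(1+t)^{-a}$, and there are at least $(1+t)/2$ such indices. Therefore
\[
\frac c2(1+t)^{1-a}(f_t-f^*)\le\sum_{k\ge\lfloor t/2\rfloor}\alpha_k\E[R_k].
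\]
The right-hand side is the tail of a convergent series, so it tends to zero. \hfill$\Box$

\end{document}
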